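\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Econ}{\mathcal{E}_{\mathrm{con}}}
\newcommand{\Fcon}{\mathcal{F}_{\eps_n,\mathrm{con}}}
\newcommand{\loc}{\mathrm{loc}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Midpoint Argument for Semi-Supervised Learning\\ with Estimated Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many labels can be extended to a domain by minimising a $p$-Dirichlet energy weighted by the density of the data.
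Crook, Hurst, Sch\"onlieb, Thorpe and Zygalakis showed that this remains consistent when the density is replaced by an estimate that converges locally uniformly.
We give a short proof of their theorem.
Comparing two almost minimisers with their midpoint, on compact subsets of the domain, shows that almost minimisers form a Cauchy sequence.
No $\Gamma$-convergence, compact embedding, weak convergence or subsequence is needed, and the gradients are found to converge strongly.
The same Cauchy criterion gives a self-contained proof for the non-local model.
\end{abstract}

\section{Introduction}

In semi-supervised learning one observes many points in a domain $\Omega\subset\R^d$ but knows the labels $y_1,\dots,y_N$ of only a few of them, $x_1,\dots,x_N$.
The missing labels may be chosen to minimise a graph $p$-Dirichlet energy.
For $p>d$ and suitable graph length scales, Slep\v{c}ev and Thorpe~\cite{ST}, building on Garc\'ia Trillos and Slep\v{c}ev~\cite{GTS}, identified the large data limit as the problem
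\begin{equation}\label{eq:problem}
\text{minimise }\int_\Omega|\nabla f|^p\rho^2\dd x\qquad\text{subject to }f(x_i)=y_i,\quad i=1,\dots,N,
\end{equation}
where $\rho$ is the density of the data.
Crook, Hurst, Sch\"onlieb, Thorpe and Zygalakis~\cite{CHSTZ} proposed to solve~\eqref{eq:problem} directly, with an estimate $\rho_n$ in place of $\rho$.
Their main result, \cite[Theorem~2.1]{CHSTZ}, says that minima and minimisers converge if the $\rho_n$ are uniformly bounded and tend to $\rho$ locally uniformly.
Its companion, \cite[Theorem~2.2]{CHSTZ}, treats a non-local energy.
The difficulty in the first theorem is that $\rho_n$ may degenerate near $\partial\Omega$, so that the estimated energy controls the true one only in the interior.

The proof in~\cite{CHSTZ}, the only one we know of, is by $\Gamma$-convergence.
A Poincar\'e inequality is obtained by contradiction from the compact Morrey embedding, and the two together give compactness of minimisers.
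Weak compactness and weak lower semicontinuity give a liminf inequality, a recovery sequence is supplied, and the fundamental theorem of $\Gamma$-convergence concludes.
The compactness, liminf and recovery steps are then repeated for the non-local energy.
There they rely on~\cite[Lemmas~4.3 and~4.6]{ST}, the second of which is a non-local to local $\Gamma$-convergence theorem going back to Ponce~\cite{Ponce}.
Variational limits of related non-local learning problems, with singular weights, have since been studied by Du and Scott~\cite{DS}.

Our proof uses completeness instead of compactness.
We minimise the true energy \emph{restricted to a compact set} $K\subset\Omega$, and let $m$ be the supremum over $K$ of the infima $m_K$.
The midpoint of two functions with the right labels again has the right labels, so its energy on $K$ is at least $m_K$.
If both functions have energy at most about $m$ on $K$, and $K$ is large, then convexity forces their gradients to be close.
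This one observation constructs the limit, shows that it is the unique solution of~\eqref{eq:problem}, and proves strong convergence of the whole sequence.
The local theorem then reduces to a single chain of inequalities.
Beyond basic facts about weak derivatives, the only result we quote for it is Morrey's inequality on a ball.
For the non-local theorem we also quote the density of smooth functions in $W^{1,p}(\Omega)$.

The ingredients are classical, and our contribution is to arrange them so that they suffice here.
The midpoint argument goes back to Levi's work on the Dirichlet principle~\cite{Levi}, and its extension to $p\neq2$ rests on Clarkson's uniform convexity~\cite{Clarkson}.
Minimising along an exhaustion with no boundary condition is the usual construction of free currents on infinite networks~\cite[Chapter~9]{LP}.
For the non-local energy, mollification at the interaction scale is taken from~\cite[Lemma~4.3]{ST} and~\cite{CHSTZ}, and the limit on smooth functions is a computation of Bourgain, Brezis and Mironescu~\cite{BBM}.
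Combining a coarser mollification with Jensen's inequality is an idea of Stein reported in~\cite{Brezis} and used in~\cite{Ponce,GTS}.
We prove all that we need of these.

Section~\ref{sec:setting} states the two theorems.
Section~\ref{sec:conv} establishes the Cauchy criterion and applies it to each model in turn, and Section~\ref{sec:conc} concludes.

\section{Setting and Main Results}\label{sec:setting}

\subsection{Notation}

The letters $K$ and $L$ always denote compact subsets of $\Omega$, and $B(x,r)$ is an open ball.
Since $p>d$ throughout, functions in $W^{1,p}_\loc(\Omega)$ are identified with their continuous representatives.
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with the other parameters, such as $K$, held fixed.

\subsection{Dirichlet Energies: Setup}

\begin{Definition}
A \textbf{weight function} is a non-increasing $\eta:[0,\infty)\to[0,\infty)$ which is continuous at $0$, has $\eta(0)>0$, and tends to $0$ at infinity.
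We set $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$ and $\sigma_\eta=\int_{\R^d}\eta(|h|)|h_1|^p\dd h$.
\end{Definition}

\begin{Definition}
For non-negative $\varrho\in L^\infty(\Omega)$, the \textbf{local} and \textbf{non-local energies} are
\begin{align*}
\cE(f;\varrho)&=\sigma_\eta\int_\Omega|\nabla f|^p\varrho^2\dd x,\\
\cF_\eps(f;\varrho)&=\frac1{\eps^p}\int_\Omega\int_\Omega\eta_\eps(|x-z|)\,|f(x)-f(z)|^p\varrho(x)\varrho(z)\dd x\dd z.
\end{align*}
Their \textbf{admissible classes} are, respectively,
\begin{align*}
\cA&=\{f\in W^{1,p}(\Omega): f(x_i)=y_i\text{ for }i=1,\dots,N\},\\
\cA_\eps&=\{f\in L^p(\Omega): f=y_i\text{ a.e.\ on }B(x_i,\eps)\text{ for }i=1,\dots,N\},
\end{align*}
where $\eps$ is small enough for the balls to be disjoint and contained in $\Omega$.
The \textbf{constrained energies} $\Econ$ and $\cF_{\eps,\mathrm{con}}$ equal $\cE$ and $\cF_\eps$ on these classes and $+\infty$ elsewhere.
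\end{Definition}

\subsection{Large Data Asymptotics for Dirichlet Energies}

Our hypotheses are those of~\cite{CHSTZ}, regrouped.
We omit the assumption that the unlabelled points are i.i.d., since they enter only through $\rho_n$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Omega\subset\R^d$ is open, bounded and connected, with Lipschitz boundary, and $d<p<\infty$.
\item\label{A2} $\rho$ is continuous on $\Omega$ and $0<\inf_\Omega\rho\le\sup_\Omega\rho<\infty$.
\item\label{A3} $x_1,\dots,x_N\in\Omega$, $N\geq1$, are distinct points with labels $y_1,\dots,y_N\in\R$.
\item\label{A4} $\eta$ is a weight function with $\sigma_\eta<\infty$.
\item\label{A5} The estimates $\rho_n\ge0$ satisfy $\sup_n\|\rho_n\|_{L^\infty(\Omega)}<\infty$, and $\sup_K|\rho_n-\rho|\to0$ for every $K$.
\end{enumerate}
We call $(f_n)$ a sequence of \emph{almost minimisers} of functionals $G_n$ if $G_n(f_n)\le\inf G_n+\delta_n$ for some $\delta_n\to0$.

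\begin{theorem}[Local model]\label{thm:local}
Assume \ref{A1}--\ref{A5}.
Then $\Econ(\cdot;\rho)$ has a unique minimiser $u$, and
\begin{enumerate}[label=(\roman*)]
\item every sequence of almost minimisers of $\Econ(\cdot;\rho_n)$ converges to $u$ in $W^{1,p}_\loc(\Omega)$, and in particular is precompact in $L^p_\loc(\Omega)$;
\item $\inf\Econ(\cdot;\rho_n)\to\min\Econ(\cdot;\rho)$;
\item every sequence of almost minimisers of $\Econ(\cdot;\rho_n)$ converges to $u$ in $L^\infty_\loc(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Non-local model]\label{thm:nonlocal}
Assume \ref{A1}--\ref{A5} and $\eps_n\to0^+$.
Let $u$ be as above, and let $X$ be either $L^p(\Omega)$ or $W^{1,p}(\Omega)$.
Then
\begin{enumerate}[label=(\roman*)]
\item every sequence of almost minimisers of $\Fcon(\cdot;\rho_n)$ over $X$ converges to $u$ in $L^p_\loc(\Omega)$, and in particular is precompact there;
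\item $\inf_X\Fcon(\cdot;\rho_n)\to\min\Econ(\cdot;\rho)$;
\item every sequence of minimisers of $\Fcon(\cdot;\rho_n)$ over $X$ converges to $u$ in $L^\infty_\loc(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{remark}
These statements contain~\cite[Theorems~2.1 and~2.2]{CHSTZ}, where (iii) is asserted for sequences already assumed to converge.
Three points about that text should be noted.
\begin{enumerate}[label=(\alph*)]
\item The infimum in Theorem~\ref{thm:local}(ii) is written there as a minimum.
As $\rho_n$ may vanish, we do not presuppose that it is attained.
It is attained if $\inf_\Omega\rho_n>0$, by Proposition~\ref{prop:cauchy} applied to $\rho_n$; that proposition does not use continuity of the density.
\item Almost minimisers are defined there with $\Econ(f_n;\rho)$ in place of $\Econ(f_n;\rho_n)$, apparently a misprint.
Such sequences also converge to $u$, by Theorem~\ref{thm:local}(ii) and Proposition~\ref{prop:cauchy}.
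\item The limit functional in \cite[Theorem~2.2(iii)]{CHSTZ} is printed with $\rho_n$ and without constraints.
We read it as $\Econ(\cdot;\rho)$, as in the introduction of that paper.
\end{enumerate}
\end{remark}

\section{Convergence of Minimisers}\label{sec:conv}

We begin with two inequalities.
The first is Morrey's~\cite[Section~4.5.3]{EG}: if $B$ is a ball of radius $r$ and $f\in W^{1,p}(B)$, $p>d$, then
\begin{equation}\label{eq:morrey}
\sup_{x,z\in B}|f(x)-f(z)|\le C_{d,p}\,r^{1-d/p}\|\nabla f\|_{L^p(B)}.
\end{equation}
The second is that for every $\theta>0$ there is $C_\theta>0$ such that
\begin{equation}\label{eq:convex}
|a-b|^p\le\theta\big(|a|^p+|b|^p\big)+C_\theta\Big(|a|^p+|b|^p-2\big|\tfrac{a+b}2\big|^p\Big)\qquad\text{for all }a,b\in\R^d.
\end{equation}
To see this, scale so that $|a|^p+|b|^p=1$.
The last bracket is non-negative, and by strict convexity it has a positive lower bound on the closed and bounded set of pairs with $|a-b|^p\ge\theta$.

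For $S\subset\Omega$ compact or equal to $\Omega$, put
\[
E_S(f)=\sigma_\eta\int_S|\nabla f|^p\rho^2\dd x,\qquad m_S=\inf_{\cA}E_S,\qquad\text{and let}\qquad m=\sup_Km_K.
\]
Clearly $m_S$ increases with $S$, and $m\le m_\Omega<\infty$.

\begin{Definition}
A sequence $(g_n)$ in $\cA$ is \textbf{interior minimising} if $\limsup_nE_K(g_n)\le m$ for every $K$.
\end{Definition}

Such sequences exist: with $K_n=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge1/n\}$, choose $g_n\in\cA$ so that $E_{K_n}(g_n)\le m+1/n$.

\begin{proposition}[Cauchy criterion]\label{prop:cauchy}
Assume \ref{A1}--\ref{A4}.
Then $\Econ(\cdot;\rho)$ has a unique minimiser $u$, its minimum is $m$, and every interior minimising sequence converges to $u$ locally uniformly and in $W^{1,p}_\loc(\Omega)$.
\end{proposition}

\begin{proof}
Let $(g_n)$ be interior minimising and let $K\subset L$.
The midpoint of $g_j$ and $g_k$ lies in $\cA$, so its energy on $L$ is at least $m_L$.
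Apply~\eqref{eq:convex} to $\nabla g_j$ and $\nabla g_k$, and integrate over $L$ against $\sigma_\eta\rho^2$.
This gives
\[
\limsup_{j,k\to\infty}E_K(g_j-g_k)\le2\theta m+2C_\theta(m-m_L).
\]
Choosing first $\theta$ and then $L$ makes the right side as small as we please.
Thus $(\nabla g_n)$ is Cauchy in $L^p(K)$ for every $K$.

By~\eqref{eq:morrey} applied to $g_j-g_k$, if $(g_n)$ converges at one point of a ball with closure in $\Omega$, then it converges uniformly on that ball.
The set of points of convergence is therefore open and closed in $\Omega$, and it contains $x_1$.
So $g_n$ converges locally uniformly and in $W^{1,p}_\loc(\Omega)$ to some $u$.
We have $u(x_i)=y_i$, and $E_K(u)=\lim_nE_K(g_n)\le m$ for all $K$, whence $E_\Omega(u)\le m$.

In particular $\nabla u\in L^p(\Omega)$.
That $u\in L^p(\Omega)$ follows is standard~\cite[Section~1.1]{Mazya}, and we recall why.
As $\Omega$ is locally the region above a graph, each boundary point has a neighbourhood $V$ and a vector $e$ such that $U=V\cap\Omega$ satisfies $\overline U+te\subset\Omega$ for $0<t\le1$.
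Integrating $\nabla u$ along these segments gives
\[
\|u\|_{L^p(U)}\le\|u\|_{L^p(\overline U+e)}+|e|\,\|\nabla u\|_{L^p(\Omega)}<\infty,
\]
and $\Omega$ is covered by finitely many such $U$ and a compact subset.

Hence $u\in\cA$ and $m\le m_\Omega\le E_\Omega(u)\le m$, so $u$ is a minimiser with energy $m$.
Interlacing two interior minimising sequences produces another, so they all have the same limit.
The constant sequence at any minimiser is one of them, which proves uniqueness.
\end{proof}

\subsection{Convergence of the Local Model}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $(f_n)$ be almost minimisers; they exist because the infima are finite.
By dominated convergence $\cE(u;\rho_n)\to\cE(u;\rho)=m$.
On any $K$ we have $\rho_n/\rho\to1$ uniformly, and so
\[
m_K\le E_K(f_n)\le(1+o(1))\,\cE(f_n;\rho_n)\le(1+o(1))\big(\cE(u;\rho_n)+\delta_n\big)\longrightarrow m.
\]
Thus $(f_n)$ is interior minimising, and Proposition~\ref{prop:cauchy} gives (i) and (iii).
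Since $\sup_Km_K=m$, the same chain shows that $\cE(f_n;\rho_n)\to m$, which is (ii).
\end{proof}

\subsection{Convergence of the Non-Local Model}

Throughout this subsection the hypotheses of Theorem~\ref{thm:nonlocal} are in force.
Write $\eps=\eps_n$, $F_n=\cF_{\eps_n}(\cdot;\rho_n)$ and $D_hf(x)=(f(x+\eps h)-f(x))/\eps$, and set $\rho_n=0$ outside $\Omega$.
However $f$ is extended to $\R^d$,
\begin{equation}\label{eq:F}
F_n(f)=\int_{\R^d}\eta(|h|)\int_\Omega|D_hf(x)|^p\rho_n(x)\rho_n(x+\eps h)\dd x\dd h.
\end{equation}
By~\ref{A4} and rotation invariance, $\int\eta(|h|)|a\cdot h|^p\dd h=\sigma_\eta|a|^p$ for $a\in\R^d$, and $\eta(|h|)(1+|h|^p)$ is integrable.
To correct small errors in the labels, fix $\varphi_i\in C_c^\infty(\R^d)$ with $\varphi_i(x_i)=1$ and $\varphi_i(x_j)=0$ for $j\ne i$, and put
\[
\Pi v=v+\sum_{i=1}^N(y_i-v(x_i))\varphi_i.
\]

The next two lemmas provide the two halves of the chain used for the local model.

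\begin{lemma}\label{lem:upper}
$\limsup_n\inf_X\Fcon(\cdot;\rho_n)\le m$.
\end{lemma}

\begin{proof}
Suppose $v\in C_c^\infty(\R^d)$ equals $y_i$ near $x_i$ for each $i$.
Then $v\in\cA_{\eps_n}\cap X$ for large $n$.
Since $|D_hv|\le\|\nabla v\|_\infty|h|$, dominated convergence in~\eqref{eq:F} gives $F_n(v)\to E_\Omega(v)$.
It remains to approximate $u$ in $W^{1,p}(\Omega)$ by such functions.

On a bounded Lipschitz domain, restrictions of functions in $C_c^\infty(\R^d)$ are dense in $W^{1,p}(\Omega)$~\cite[Theorem~3.22]{AF}.
By~\eqref{eq:morrey}, $\Pi$ is continuous on $W^{1,p}(\Omega)$, and $\Pi u=u$.
So $u$ is a limit of functions $w\in C_c^\infty(\R^d)$ with $w(x_i)=y_i$.
Given such a $w$, take $\chi\in C_c^\infty(B(0,1))$ equal to $1$ near $0$, and let
\[
v_s=w-\sum_{i=1}^N\chi\Big(\frac{\cdot-x_i}{s}\Big)(w-y_i).
\]
For small $s$ this function equals $y_i$ near $x_i$.
As $|w-y_i|\le s\|\nabla w\|_\infty$ on $B(x_i,s)$, the difference $v_s-w$ and its gradient stay bounded as $s\to0$, while their supports shrink to points.
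Hence $v_s\to w$ in $W^{1,p}(\Omega)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $f_n\in\cA_{\eps_n}$ satisfy $\sup_nF_n(f_n)<\infty$.
Then there are smooth functions $a_n$ and $g_n$, with $g_n\in\cA$, such that for every $K$
\[
\|f_n-a_n\|_{L^p(K)}=O(\eps_n),\qquad\|a_n-g_n\|_{L^\infty(K)}\to0,\qquad E_K(g_n)\le F_n(f_n)+o(1).
\]
\end{lemma}

\begin{proof}
Choose $r\in(0,1]$ with $\eta(r)>0$ and an even probability density $J\in C_c^\infty(B(0,r))$, and let $J_s=s^{-d}J(\cdot/s)$.
Extend $f_n$ by zero and define
\[
a_n=J_\eps*f_n,\qquad b_n=J_{\sqrt\eps}*a_n,\qquad g_n=\Pi b_n\in\cA.
\]

Because $\int J=1$ and $\int\nabla J=0$,
\[
a_n-f_n=\eps\int J(h)\,D_hf_n\dd h,\qquad\nabla a_n=-\int\nabla J(h)\,D_hf_n\dd h.
\]
For $x\in K$, $|h|<r$ and large $n$, the weight $\eta(|h|)\rho_n(x)\rho_n(x+\eps h)$ in~\eqref{eq:F} is bounded below by a positive constant.
H\"older's inequality therefore gives $\|a_n-f_n\|_{L^p(K)}=O(\eps)$ and $\|\nabla a_n\|_{L^p(K)}=O(1)$, for every $K$.
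Using the latter bound on a slightly larger compact set, we obtain from~\eqref{eq:morrey} and from Young's convolution inequality, respectively,
\begin{equation}\label{eq:b}
\|b_n-a_n\|_{L^\infty(K)}\to0,\qquad\|\nabla^2b_n\|_{L^p(K)}=O(\eps^{-1/2})\qquad\text{for every }K.
\end{equation}
Since $f_n=y_i$ on $B(x_i,\eps)$, we have $a_n(x_i)=y_i$.
Thus $b_n(x_i)\to y_i$, and $g_n-b_n\to0$ in $C^1(\R^d)$.
This proves the first two claims and reduces the third to the same claim for $b_n$.

Fix $R>0$ and let $k_n=J_{\sqrt\eps}*J_\eps$, so that $D_hb_n=k_n*D_hf_n$.
Uniformly in $|h|\le R$,
\begin{align*}
\int_K|D_hb_n|^p\rho^2\dd x&\le\int_{\R^d}|D_hf_n|^p\,\big(k_n*(\mathbf 1_K\rho^2)\big)\dd x\\
&\le(1+o(1))\int_\Omega|D_hf_n(x)|^p\rho_n(x)\rho_n(x+\eps h)\dd x.
\end{align*}
The first inequality is Jensen's.
The second holds because the support of $k_n$ shrinks to $0$, while on a compact neighbourhood of $K$ the function $\rho$ is positive, uniformly continuous, and the uniform limit of $\rho_n$.
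By Taylor's formula and~\eqref{eq:b}, also $\|D_hb_n-h\cdot\nabla b_n\|_{L^p(K)}=O(\sqrt\eps)$ uniformly in $|h|\le R$.
Integrate against $\eta(|h|)\dd h$ over $|h|\le R$ and use Minkowski's inequality.
With $\sigma_R=\int_{|h|\le R}\eta(|h|)|h_1|^p\dd h$, and since $F_n(f_n)$ is bounded, we get
\[
\frac{\sigma_R}{\sigma_\eta}E_K(b_n)=\int_{|h|\le R}\eta(|h|)\int_K|h\cdot\nabla b_n|^p\rho^2\dd x\dd h\le F_n(f_n)+o(1).
\]
As $\sigma_R\to\sigma_\eta$ when $R\to\infty$, it follows that $\limsup_n\big(E_K(b_n)-F_n(f_n)\big)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlocal}]
\emph{Parts (i) and (ii).}
Let $(f_n)$ be almost minimisers over $X$.
Lemmas~\ref{lem:upper} and~\ref{lem:smooth} give, for every $K$,
\[
m_K\le E_K(g_n)\le F_n(f_n)+o(1)\le m+o(1).
\]
Hence $F_n(f_n)\to m$, which is (ii), and $(g_n)$ is interior minimising.
By Proposition~\ref{prop:cauchy}, $g_n\to u$ locally uniformly.
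The same is then true of $a_n$, and (i) follows.

\emph{Part (iii).}
Let $(f_n)$ be minimisers, fix $K$, and take $M$ larger than $\sup_K|u|$ and every $|y_i|$.
Truncation at $\pm M$ preserves $X\cap\cA_{\eps_n}$ and does not increase $F_n$, so the truncated functions are minimisers too.
If they converge to $u$ in $L^\infty(K)$, then for large $n$ they have modulus less than $M$, and so equal $f_n$, a.e.\ on $K$.
We may therefore assume $|f_n|\le M$.
Let $a_n$ be as above for this sequence.

Consider the convex $C^1$ functions
\[
Q_{n,x}(s)=\int_{\R^d}\eta(|h|)\,|s-f_n(x+\eps h)|^p\rho_n(x+\eps h)\dd h,\qquad s\in\R.
\]
If $\psi\in C_c^\infty(\Omega)$ vanishes on the balls $B(x_i,\eps)$, then minimality and the symmetry of $\cF_\eps$ in $x$ and $z$ give
\[
0=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}F_n(f_n+t\psi)=\frac2{\eps^p}\int_\Omega Q_{n,x}'(f_n(x))\,\psi(x)\rho_n(x)\dd x.
\]
There is $c>0$ such that, for large $n$ and all $x\in K$, we have $\rho_n(x)>0$ and $\int\eta(|h|)\rho_n(x+\eps h)\dd h\ge c$.
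So for a.e.\ $x\in K$ outside the balls, $f_n(x)$ minimises $Q_{n,x}$, and
\[
c\,|f_n(x)-u(x)|^p\le2^{p-1}\big(Q_{n,x}(f_n(x))+Q_{n,x}(u(x))\big)\le2^pQ_{n,x}(u(x)).
\]
Split the last integral at $|h|=R$.
With $C$ independent of $n$, $x$ and $R$,
\[
Q_{n,x}(u(x))\le C\Big(\eps^{-d}\|f_n-a_n\|_{L^p(B(x,R\eps))}^p+R^d\sup_{B(x,R\eps)}|a_n-u(x)|^p+M^p\int_{|h|>R}\eta(|h|)\dd h\Big).
\]
Uniformly in $x\in K$, the first term is $O(\eps^{p-d})$ by Lemma~\ref{lem:smooth}, and the second tends to $0$ because $a_n\to u$ locally uniformly and $u$ is continuous.
The third tends to $0$ as $R\to\infty$.
Finally, on $B(x_i,\eps)$ we have $f_n-u=u(x_i)-u$, which tends to $0$ uniformly.
Thus $\|f_n-u\|_{L^\infty(K)}\to0$.
\end{proof}

\begin{remark}
Part (iii) fails for almost minimisers: each $F_n$ is continuous on $L^p(\Omega)$, so a thin spike of height one can be added at arbitrarily small cost.
Some use of exact minimality is therefore unavoidable.
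We did not find such a step in~\cite[Section~3.2]{CHSTZ}, where the minimisers are shown to converge in $L^p_\loc(\Omega)$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

Both theorems of~\cite{CHSTZ} on the convergence of minimisers follow from one Cauchy criterion, which involves only the true density.
The argument is deterministic, so it applies with probability one to any estimator that satisfies~\ref{A5} with probability one.
The convergence of particular estimators, such as the kernel and spline estimators of~\cite[Section~4]{CHSTZ}, is a separate statistical question that we have not revisited.

The method may also lead to rates.
For $p\ge2$, Clarkson's inequality allows $\theta=0$ and $C_\theta=2^{p-1}$ in~\eqref{eq:convex}, so that every $f\in\cA$ satisfies
\[
E_K(f-u)\le2^{p-1}\big(E_K(f)-m\big)+2^p(m-m_K).
\]
It would be useful to know how quickly $m-m_K$ decays as $K$ exhausts a Lipschitz domain.

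\end{document}
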